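# Convex Empirical Risk Minimization and Linear Programming in $\tilde O(nd+d^\omega)$ Time with Adaptive Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that solves $\ell_1$ regression with $n$ examples and $d\le n$ linearly independent features to relative accuracy $\delta$. It takes expected $\tilde O((nd+d^\omega)\log(1/\delta))$ operations of exact real arithmetic, where $\omega$ is the exponent of matrix multiplication. This matches the cost of dense least squares and improves the bound $\tilde O(nd+d^{2.5})$. Up to logarithms, the same bound follows for box-constrained linear programs with $n$ variables and $d$ equations. It also follows for empirical risk minimization with linear predictors, arbitrary convex losses and a bounded sublevel set. The algorithm halves the duality gap bound with one fixed preconditioner and $\tilde O(n)$ coordinate updates. These updates are selected with adaptive probabilities at an amortized cost of $\tilde O(d)$ each.

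## 1 Introduction

Let $X\in\mathbb R^{n\times d}$, $n\ge d$, have rows $x_i^T$. For convex losses $\phi_i:\mathbb R\to\mathbb R$ and $\lambda\ge0$, Empirical Risk Minimization (ERM) is the problem

$$\min_{w\in\mathbb R^d}\;P(w):=\frac1n\sum_{i=1}^n\phi_i(x_i^Tw)+\frac\lambda2\|w\|^2. \tag{P}$$

For quadratic losses, sketching solves (P) to high accuracy in time $\tilde O(nd+d^\omega)$ [4, 5]. We ask whether other convex losses have to cost more. The central case is the absolute loss, because both (P) and linear programming reduce to it:

$$\min_w\|Xw-y\|_1=\max\{-y^T\alpha:\ X^T\alpha=0,\ \|\alpha\|_\infty\le1\}. \tag{L}$$

Stochastic dual coordinate ascent (SDCA) and its dual free variant [2] have cheap iterations, but their iteration count is polynomial in a condition number. Csiba, Qu and Richtárik [3] and He and Takáč [1] showed that longer steps are possible if coordinates with large residues are sampled more often. As noted in [1], finding these residues takes a pass over the data in every iteration.

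Interior point methods depend only logarithmically on the conditioning. Their cost was brought close to $n^\omega$ in [6, 7, 11]. A recent preprint [8] reaches matrix multiplication time by sampling from a residual. For tall matrices the best bound known to us is $\tilde O(nd+d^{2.5})$ [10], which improved $\tilde O(nd+d^3)$ [9].

**Assumptions.** We work with exact real numbers. Arithmetic, comparisons, $\exp$, $\log$, real roots of a cubic, a uniform random number and an evaluation of $\phi_i$ each have unit cost. The constant $\omega>2$ is any exponent for which $d\times d$ matrices can be multiplied in time $O(d^\omega)$. One may take $\omega=2.372$ [13].

We assume $n\ge2$. The notation $\tilde O$ hides powers of $\log n$, and $C$ denotes absolute constants. Scalar functions, and products of vectors, are taken entrywise. We write $\mathrm{clip}_t$ for projection onto $[-t,t]$, and $\mathrm{soft}_t(s)=s-\mathrm{clip}_t(s)$.

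### 1.1 Contributions

We solve (L), and with it (P) and box-constrained linear programs, in the time of dense least squares up to logarithmic factors. Theorems 1 and 3 and Corollary 1 give the precise statements. The time is nearly linear in $nd$ once $n\ge d^{1.372}$, where $n\ge d^{1.5}$ was needed before.

One halving of the gap is posed as a monotone system whose solution has $\ell_1$ norm $O(n)$. Adaptive probabilities solve this system in $\tilde O(n)$ updates. The difficulty is to make each update cost $\tilde O(d)$. Within our budget we cannot form $X^TX$, precondition every row, or multiply by a $d\times d$ matrix in each update. We use two devices.

1. We replace the orthogonal projection by an oblique one built from $\tilde O(d)$ sampled rows. We then construct a search direction that still reduces the distance to the solution in proportion to the squared residues.
2. We estimate this direction at many precisions. Crude estimates drive frequent updates of a few coordinates, and accurate estimates drive rare updates of many.

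Several ingredients come from elsewhere.

- Sampling residuals through a sketch tree to solve linear programs is from [8].
- Squared-entry sampling with clipping is from [16].
- Making the sampling law exact, so that a sketch can be reused, follows [17].
- We also use wide neighborhoods of the central path [21], Bregman proximal steps [19], the hyperbolic entropy [20] and multilevel Monte Carlo [18].

## 2 The Adaptive Algorithm

**The outer loop.** For scalars $|\alpha|<1$, $r\in\mathbb R$ and $\mu>0$, let

$$m_\mu(\alpha,r)=\max\Big\{r+\frac{\mu}{1+\alpha},\,-r+\frac{\mu}{1-\alpha}\Big\},\qquad \psi_\mu(\alpha,r)=m_\mu(\alpha,r)-\alpha r .$$

The function $m_\mu$ is jointly convex and at least $|r|$. We maintain $(w,\alpha,\mu)$ such that, with $r=Xw-y$,

$$X^T\alpha=0,\qquad\|\alpha\|_\infty<1,\qquad\sum_i\psi_\mu(\alpha_i,r_i)\le2n\mu. \tag{1}$$

The duality gap $\|r\|_1-\alpha^Tr$ of (L) is then at most $2n\mu$.

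Put $u_i=1-|\alpha_i|$. We describe a new point by local coordinates $(a,z)$, where $\alpha'=\alpha_i+u_ia$ and $r'=r_i+\mu z/u_i$. The target for example $i$ is the curve

$$\Gamma_i=\Big\{(a,z):\ |\alpha'|<1,\ \ r'=\frac\mu2\cdot\frac{\alpha'}{1-\alpha'^2}\Big\}. \tag{2}$$

> **Algorithm 1 (outer loop)**
> 1. Set $w=0$, $\alpha=0$, $\mu=\|y\|_1/n$.
> 2. While $2n\mu>\delta\|y\|_1$:
>    - Run Algorithm 2 on $A=\mathrm{diag}(u)X$ and the curves (2), obtaining $(\tilde w,\tilde a)$.
>    - If $(w+\frac78\mu\tilde w,\ \alpha+\frac78u\tilde a,\ \mu/2)$ satisfies (1), move to it.

**Definition 1.** Curves $\Gamma_1,\dots,\Gamma_n\subset\mathbb R^2$ are *admissible* if two conditions hold. Each is the graph of an increasing bijection from an open interval onto $\mathbb R$. There are numbers $c_i$ with $\sum_ic_i\le5n$ such that $az\ge\frac12(|a|+|z|)-c_i$ on $\Gamma_i$.

**The subproblem.** Fix admissible curves and a matrix $A\in\mathbb R^{n\times d}$ of rank $d$. Let $\Theta=\operatorname{arsinh}(20n)$ and $\gamma=1/(200\Theta)$. The state is $\theta=(\theta^a,\theta^z)\in[-\Theta,\Theta]^{2n}$, and we write

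$$a=\sinh\theta^a,\qquad z=\sinh\theta^z,\qquad\bar a=a+\gamma\theta^z,\qquad\bar z=z+\gamma\theta^a .$$

We seek a solution $\theta^*$ of

$$(a_i,z_i)\in\Gamma_i\ \text{ for all }i,\qquad\bar z\in\operatorname{range}A,\qquad A^T\bar a=0. \tag{3}$$

The preconditioner comes from the following known result.

**Fact 1 ([14, 15]).** In time $\tilde O(nd+d^\omega)$ one can draw $k\in\mathbb R^n_{\ge0}$ with $\tilde O(d)$ nonzero entries such that, with probability at least $0.9$, all $f\in\operatorname{range}A$ satisfy

$$\sum_ik_if_i^2\ge\tfrac12\|f\|^2,\qquad\sum_ik_i|f_i|\le2\|f\|_1,\qquad\sum_ik_i\le Cn. \tag{4}$$

To obtain $k$, sample rows in proportion to the sum of their approximate leverage scores and $\ell_1$ Lewis weights. Let $k_i$ be the number of draws of row $i$ divided by its expectation. The first two bounds are the sampling theorems in [15] and [14], both of which allow overestimates. The third is Markov's inequality.

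Let $S=\mathrm{diag}(\sqrt{k})$, $B=SA$ and $T=AB^+$. We compute the $\tilde O(d)$ nonzero columns of $B^+$ in time $\tilde O(d^\omega)$. We never form $T$. By (4), $\|T\|^2\le2$ and $TSA=A$.

Each of the three conditions in (3) has a residue:

$$\kappa_i\ \text{ is the number with }(a_i-\kappa_i,\,z_i+\kappa_i)\in\Gamma_i,\qquad\rho=(I-TS)\bar z,\qquad\sigma=T^T\bar a .$$

For the curves (2), $\kappa_i$ is a root of a cubic. The search direction $G=(G^a,G^z)\in\mathbb R^{2n}$ is

$$G^a=\kappa+\rho+T\sigma,\qquad G^z=-\kappa+(I+S^2)\rho+S\sigma-ST^T\rho. \tag{5}$$

**Adaptive probabilities.** Only the terms $T\sigma$ and $T^T\rho$ in (5) are expensive, so we sample them. The *sample at precision $t$* of a vector $f$ is the vector $\hat f$ with independent entries

$$\hat f_i=N_it^2/f_i,\qquad N_i\sim\mathrm{Poisson}(f_i^2/t^2),$$

and $\hat f_i=0$ if $f_i=0$. It is unbiased, and each entry has variance at most $t^2$.

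The *estimate $\hat G$ at precision $t$* is (5) with these two terms replaced by $T\hat\sigma$ and $T^T\hat\rho$. Give weight $v_l=1$ to each coordinate of $\theta^a$, and weight $v_l=1+k_i$ to the coordinate $\theta^z_i$. Since $\|T\|^2\le2$,

$$\mathbf E\hat G=G,\qquad\mathbf{Var}\,\hat G_l\le2v_lt^2. \tag{6}$$

Coordinate $l$ has score $q_l=v_l\cosh\theta_l$ and level $j_l=\lfloor\log_2q_l\rfloor$. Let $Q=\sum_lq_l$ and $K=\lfloor\log_2Q\rfloor$. For $0\le j\le K$, let $\hat G^j$ be a fresh estimate at precision $2^{j/2}\tau$, and define

$$H^j_l=\mathrm{soft}_{2^j}(\hat G^j_l)\,\mathbf 1[j_l<j],\qquad H^{K+1}=0,\qquad D^j_l=\hat G^j_l\,\mathbf 1[j_l=j]+H^j_l-H^{j+1}_l. \tag{7}$$

The algorithm applies $D^j$ at rate $\lambda_j=C_02^j$. A coordinate is therefore updated often when its score or its entry of $G$ is large. Here $C_0$ is a large absolute constant, and $c_0$ below is a small one.

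> **Algorithm 2 (adaptive coordinate method)**
> 1. Compute $k$ and $B^+$. Set $\theta=0$ and $\tau^2=c_0\gamma/\log n$.
> 2. For each of $O(\log n)$ stages, set a clock to zero and repeat:
>    - Advance the clock by an exponential time of rate $\sum_{j=0}^K\lambda_j$. If it passes $16/\gamma$, halve $\tau^2$ and end the stage.
>    - Select $j\in\{0,\dots,K\}$ with probability proportional to $\lambda_j$, and draw $D^j$.
>    - Update $\theta\leftarrow\mathrm{clip}_\Theta\big(\theta-\mathrm{clip}_1(D^j/\lambda_j)\big)$.
> 3. Return $\tilde w=B^+S\bar z$ and $\tilde a=\bar a-S\sigma$.

A run is abandoned if $B$ has rank below $d$, or if it exceeds the time bound of Theorem 2.

**The algorithm as a reduced variance method.** The terms $H^j$ telescope in expectation, so

$$\sum_{j=0}^K\mathbf ED^j=G. \tag{8}$$

As in dual free SDCA, the update before clipping is unbiased, and no dual objective is maximized. The noise shrinks from stage to stage. Smaller noise does not cost more, because the residues shrink with it.

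## 3 Convergence analysis

We state the results here and prove them in the Appendix.

**Theorem 1.** *Let $X\in\mathbb R^{n\times d}$ have rank $d$, and let $0<\delta\le\frac12$. Algorithm 1 returns $w$ and $\alpha$ with*

$$X^T\alpha=0,\qquad\|\alpha\|_\infty<1,\qquad\|Xw-y\|_1+y^T\alpha\le\delta\|y\|_1 .$$

*Its expected running time is $\tilde O((nd+d^\omega)\log(1/\delta))$.*

This follows from a guarantee for the subproblem.

**Theorem 2.** *Let $A\in\mathbb R^{n\times d}$ have rank $d$. Let $\Gamma_1,\dots,\Gamma_n$ be admissible, with each $\kappa_i$ computable in constant time. There is a point $(a^*,z^*)$ with $(a_i^*,z_i^*)\in\Gamma_i$ and $\|(a^*,z^*)\|_1\le10n$ for which the following holds. With probability at least $\frac12$, Algorithm 2 finishes in time $\tilde O(nd+d^\omega)$ and returns $(\tilde w,\tilde a)$ with*

$$A^T\tilde a=0,\qquad\|(\tilde a,A\tilde w)-(a^*,z^*)\|_\infty\le\tfrac1{100}.$$

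The analysis uses the function $\Phi(\theta)=\sum_l\cosh\theta_l+\gamma\langle\theta^a,\theta^z\rangle$, whose gradient is $(\bar a,\bar z)$. Define

$$V=\Phi(\theta)-\Phi(\theta^*)-\langle\nabla\Phi(\theta^*),\theta-\theta^*\rangle,\qquad J=\langle\theta-\theta^*,\sinh\theta-\sinh\theta^*\rangle,$$

$$\mathcal R=\|\kappa\|^2+\|\rho\|^2+\|S\rho\|^2+\|\sigma\|^2,\qquad\mathcal E=\mathcal R+\gamma J .$$

Both lemmas below assume (4) and $\tau^2\le c_0\gamma/\log n$. We write $\theta^+$ for the state after an update.

**Lemma 1 (progress).** *At every state,*

$$\mathcal LV:=\sum_{j=0}^K\lambda_j\,\mathbf E\big[V(\theta^+)-V(\theta)\mid j\big]\le-\tfrac14\mathcal E+Cn\tau^2\log n .$$

**Lemma 2 (cost).** *After $\tilde O(nd)$ further preprocessing, and as long as the sketches of Lemma 4 are accurate, the expected work per unit of clock time is $\tilde O(d)\,(n+\mathcal E/\tau^2)$.*

The same quantity $\mathcal E$ governs both the progress and the cost of sampling. The decrease of $V$ therefore pays for the adaptivity.

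Compared with [1, 3], the method needs no smoothness, has no condition number in its bound, and does not pass over the data in each iteration. Compared with [10], it needs neither inverse maintenance nor a Lewis weight barrier. The method of [8] works with a dense $n\times n$ matrix, and we claim no improvement over it when $n=O(d)$. Theorem 1 improves polynomially on both $n^\omega$ and $nd+d^{2.5}$ whenever $d^{1+c}\le n\le d^{1.5-c}$ for a constant $c>0$.

The term $nd$ is the size of the input. The case $n=d$ contains the solution of a general linear system, for which nothing faster than $d^\omega$ is known.

## 4 Applications

**Theorem 3 (convex losses).** *Suppose we know $R,L>0$ such that:*

- *every $w$ with $P(w)\le P(0)$ has $\|w\|_\infty\le R$ and $\|Xw\|_\infty\le R$;*
- *each convex loss $\phi_i$ is $L$-Lipschitz on $[-2R,2R]$, and $2\lambda R\le L$.*

*For $0<\varepsilon\le LR$, one can find $w$ with $P(w)\le\min P+\varepsilon$ in expected time $(nd+d^\omega)\,\mathrm{polylog}(nLR/\varepsilon)$. The losses are accessed only through their values.*

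For smooth convex losses and $\lambda>0$, as in [1], the inequality $P(w)\le P(0)$ implies $\|w\|\le2\|\nabla P(0)\|/\lambda$. The hypotheses then hold, and $\lambda$ and the smoothness constants enter only through logarithms.

Liu et al. [12] obtain $\tilde O(nd+d^6\sqrt n)$ for a wider class, in which each loss depends on a constant number of linear forms. Theorem 3 does not cover that class.

**Corollary 1 (linear programs).** *Let $X$ have rank $d$, let $0<\delta\le\frac12$, and suppose that*

$$\mathrm{OPT}=\min\{c^T\xi:\ X^T\xi=b,\ \|\xi\|_\infty\le1\}$$

*is feasible, with $c\ne0$. In expected time $\tilde O((nd+d^\omega)\log(1/\delta))$ one can find $\xi$ with $\|\xi\|_\infty\le1$, $c^T\xi\le\mathrm{OPT}+\delta\|c\|_1$ and $\|X^T\xi-b\|\le\delta\|b\|$.*

Any finite box reduces to this one by an affine change of variables.

Our bounds do not improve for sparse data, and they do not cover the non-convex losses mentioned in [1]. We have not analyzed bit complexity, optimized the logarithmic factors or run experiments.

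## Appendix

We begin with two auxiliary lemmas, one on the subproblem and one on sketching.

**Lemma 3.** *System (3) has a solution $\theta^*$ with $\|(a^*,z^*)\|_1\le10n$. If (4) holds, every state satisfies:*

- *(a) $\frac13\|\theta-\theta^*\|^2\le V\le2J$;*
- *(b) $\langle\nabla V,G\rangle\ge\frac12\mathcal E$;*
- *(c) $\sum_lG_l^2/v_l\le C\mathcal R$;*
- *(d) $Q\le C(n+\mathcal E/\gamma)$.*

*Proof.* Along $\Gamma_i$, both $\bar a_i$ and $\bar z_i$ increase continuously from $-\infty$ to $\infty$. Hence $\bar a_i=h_i(\bar z_i)$ for an increasing bijection $h_i$ of $\mathbb R$. The function $\sum_i\int_0^{\bar z_i}h_i$ is convex and coercive. Its minimizer over $\operatorname{range}A$ satisfies $A^T\bar a=0$, so it solves (3).

At this solution, using $s\sinh s\ge s^2$ and admissibility,

$$0=\langle\bar a,\bar z\rangle=\langle a,z\rangle+\gamma\langle\theta,\sinh\theta\rangle+\gamma^2\langle\theta^a,\theta^z\rangle\ge\langle a,z\rangle\ge\tfrac12\|(a,z)\|_1-5n .$$

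This gives the norm bound, and in particular $\|\theta^*\|_\infty<\Theta$. In the rest of the proof, $\Delta$ denotes the difference between a quantity and its value at $\theta^*$. Note that $\|\Delta\theta\|^2\le J$.

(a) The lower bound follows from $\nabla^2\Phi\succeq(1-\gamma)I$. By convexity,

$$V\le\langle\nabla V,\Delta\theta\rangle=J+2\gamma\langle\Delta\theta^a,\Delta\theta^z\rangle\le2J .$$

(b) We have $\nabla V=(\Delta\bar a,\Delta\bar z)$, $\rho=(I-TS)\Delta\bar z$ and $\sigma=T^T\Delta\bar a$. Also $S\rho=(I-BB^+)S\Delta\bar z$, where $I-BB^+$ is an orthogonal projection. It follows that

$$\langle\Delta\bar a,T\sigma\rangle=\|\sigma\|^2,\qquad\langle\Delta\bar z,\rho-ST^T\rho\rangle=\|\rho\|^2,\qquad\langle\Delta\bar z,S^2\rho\rangle=\|S\rho\|^2,$$

$$\langle\Delta\bar a,\rho\rangle+\langle\Delta\bar z,S\sigma\rangle=\langle\Delta\bar a,\Delta\bar z\rangle .$$

Adding these identities and the terms containing $\kappa$ gives

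$$\langle\nabla V,G\rangle=\mathcal R+\sum_i(\Delta\bar a_i-\kappa_i)(\Delta\bar z_i+\kappa_i).$$

Fix $i$, and put $p=\Delta\theta^a_i$ and $p'=\Delta\theta^z_i$. Both $(a_i-\kappa_i,z_i+\kappa_i)$ and $(a_i^*,z_i^*)$ lie on the increasing curve $\Gamma_i$, so $(\Delta a_i-\kappa_i)(\Delta z_i+\kappa_i)\ge0$. The $i$-th summand is therefore at least

$$\gamma(p\,\Delta a_i+p'\Delta z_i)-\gamma\kappa_i(p-p')+\gamma^2pp'\ \ge\ \gamma(p\,\Delta a_i+p'\Delta z_i)-\tfrac12\kappa_i^2-\tfrac32\gamma^2(p^2+p'^2).$$

Sum over $i$, and use $\|\Delta\theta\|^2\le J$ and $\gamma\le\frac13$.

(c) This follows term by term from (5), since $\|T\|^2\le2$ and $k_i\le1+k_i$.

(d) If $|\Delta\theta_l|\le1$, then $\cosh\theta_l\le3\cosh\theta^*_l$. Otherwise $|\Delta\sinh\theta_l|$ is at most the $l$-th term of $J$, and $\cosh\theta_l\le\cosh\theta_l^*+|\Delta\sinh\theta_l|$. Thus

$$Q_0:=\sum_l\cosh\theta_l\le36n+J .$$

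The vector $\bar z-\rho$ lies in $\operatorname{range}A$. By (4), together with $|\rho_i|\le1+\rho_i^2$ and $\|\bar z\|_1\le Q_0$,

$$\sum_ik_i|\bar z_i|\le\sum_ik_i|\rho_i|+2\|\rho\|_1+2\|\bar z\|_1\le C(n+\mathcal R+Q_0).$$

Finally, $Q=Q_0+\sum_ik_i\cosh\theta_i^z$, and $\cosh\theta^z_i\le2+|\bar z_i|$ because $\gamma\Theta\le1$. ∎

**Lemma 4 (sketch tree).** *Let $F$ be a fixed $O(n)\times O(d)$ matrix, and let $h$ be a stored vector. After $\tilde O(nd)$ randomized preprocessing, an entry of $h$ can be changed in time $\tilde O(1)$. Given $s$, the following queries on $f=Fs+h$ are available:*

- *draw the sample of $f$ at precision $t$, in expected time $\tilde O(d)(1+\|f\|^2/t^2)$;*
- *list the entries with $|f_l|>t$, in time $\tilde O(d)\big(1+\sum_l\min\{1,f_l^2/t^2\}\big)$.*

*For each fixed $f$, the sketch is accurate for $f$ with probability at least $1-n^{-10}$. In that event the time bounds hold, the list is exact and the sample has exactly the stated law.*

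*Proof.* Pad with zeros, and place the rows at the leaves of a complete binary tree of depth $b=O(\log n)$. Draw a normalized random sign matrix $\Pi$ with $O(\log^3n)$ rows. A node $\nu$ stores $\Pi_\nu F_\nu$ and $\Pi_\nu h_\nu$, where the subscript restricts to the leaves below $\nu$. These are computed from the leaves upward.

The number $E_\nu=\|\Pi_\nu f_\nu\|^2$ can be evaluated in time $\tilde O(d)$, and it equals $f_l^2$ at a leaf. Call the sketch accurate for $f$ if every $E_\nu$ is within a factor $\beta=1+1/b$ of $\|f_\nu\|^2$. The Johnson–Lindenstrauss lemma and a union bound give the stated probability.

To list, descend into the nodes with $E_\nu>t^2/2$. This reaches every required leaf. Each such node satisfies $\sum_{l\in\nu}\min\{1,f_l^2/t^2\}\ge\frac14$, which bounds the number of visits at each depth.

To sample, put $\Lambda_\nu=\beta^{2\,\mathrm{height}(\nu)}E_\nu/t^2$. Accuracy makes $\Lambda_\nu$ at least the sum of the values at its children, and $\Lambda_{\rm root}\le C\|f\|^2/t^2$. Start a $\mathrm{Poisson}(\Lambda_{\rm root})$ number of particles at the root. A particle at $\nu$ moves to the child $\nu'$ with probability $\Lambda_{\nu'}/\Lambda_\nu$, and is discarded with the remaining probability. By Poisson thinning, the leaves receive independent $\mathrm{Poisson}(f_l^2/t^2)$ counts. ∎

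**Proof of Lemma 1.** We first bound the effect of one update, and then sum over the levels.

*One update.* The outer clipping cannot increase $V$. Indeed, before it every coordinate has magnitude at most $\Theta+1$. Where $\theta_l\ge\Theta$, we have $\partial_lV\ge20n-10n-\gamma(2\Theta+1)>0$, and the case $\theta_l\le-\Theta$ is symmetric.

Let $b_l=\cosh\theta_l+\cosh\theta_l^*$. Then $|\partial_lV|\le2b_l$. Lemma 3(d) at $\theta^*$ gives $\sum_lv_l\cosh\theta_l^*\le Cn$, and $Q\ge2n$. Hence

$$\sum_lv_lb_l\le CQ. \tag{9}$$

Write $s=D^j/\lambda_j$. Within $\ell_\infty$ distance 1 of $\theta$, we have $\nabla^2\Phi\preceq4\,\mathrm{diag}(\cosh\theta)$. Taylor's theorem gives

$$V(\theta^+)-V(\theta)\le-\langle\nabla V,s\rangle+\sum_l\Big[2b_l(|s_l|-1)_++2\cosh\theta_l\,s_l^2\Big].$$

*Signal and noise.* Let $\bar D^j$ be the vector (7) with every estimate replaced by $G$. Split $s=\bar s+s'$, where $\bar s=\bar D^j/\lambda_j$.

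For fixed $l$, the numbers $\bar D^j_l$ vanish when $j<j_l$, have a common sign, and sum to $G_l$. Thus $\sum_j(\bar D_l^j)^2\le G_l^2$. For $j<K$ we also have $|\bar D_l^j|\le2^{j+1}$, so $|\bar s_l|\le\frac12$ once $C_0\ge4$.

The entry $D_l^j$ is 1-Lipschitz in each of the two estimates it uses. By (6),

$$\mathbf E(s_l')^2\le12\,v_l2^j\tau^2/\lambda_j^2 .$$

Since $(x-\frac12)_+\le x^2$, we have $(|s_l|-1)_+\le(s'_l)^2+\mathbf 1[j=K]\,\bar s_l^2$. Therefore

$$V(\theta^+)-V(\theta)\le-\langle\nabla V,s\rangle+\sum_l\Big[6b_l(s_l')^2+4\cosh\theta_l\,\bar s_l^2+2\cdot\mathbf 1[j=K]\,b_l\bar s_l^2\Big].$$

*Summing over levels.* Multiply by $\lambda_j$, take expectations and sum over $j$. The four terms contribute as follows.

- By (8) and Lemma 3(b), the linear term gives $-\langle\nabla V,G\rangle\le-\frac12\mathcal E$.
- By (9), the noise term gives at most $C(K+1)Q\tau^2$. Here $K=O(\log n)$, because $Q\le Cn\cosh\Theta$.
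- For $j\ge j_l$ we have $\cosh\theta_l\le2^{j+1}/v_l$. The third term therefore gives at most $(8/C_0)\sum_lG_l^2/v_l$.
- By (9), $b_l\le CQ/v_l\le C2^K/v_l$. The last term therefore gives at most $(C/C_0)\sum_lG_l^2/v_l$.

Lemma 3(c) and (d) now yield

$$\mathcal LV\le-\tfrac12\mathcal E+\frac{C}{C_0}\mathcal R+C\tau^2\log n\,(n+\mathcal E/\gamma).$$

The claim follows when $C_0$ is large enough and $c_0$ is small enough. ∎

**Proof of Lemma 2.** We store $\theta$, $\kappa$, $Q$, the list of coordinates at each level, and the vectors

$$g=A^T\bar a,\qquad\tilde w=B^+S\bar z .$$

A change of one coordinate of $\theta$ alters one entry of each of $\kappa$, $\bar a$ and $\bar z$. All stored quantities can then be updated in time $\tilde O(d)$, since the columns of $B^+$ are known.

The vectors that we query are

$$\rho=\bar z-A\tilde w,\qquad\sigma=(B^+)^Tg,$$

$$\hat G^a=\kappa+\bar z+A(B^+\hat\sigma-\tilde w),\qquad\hat G^z=-\kappa+(I+S^2)(\bar z-A\tilde w)+S(B^+)^T(g-A^T\hat\rho).$$

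Each has the form required by Lemma 4, so we keep one tree for each of $\rho$, $\sigma$ and $\hat G$.

Consider an estimate at level $j$. Drawing $\hat\rho$ and $\hat\sigma$, and forming $A^T\hat\rho$ and $B^+\hat\sigma$, takes expected time $\tilde O(d)(1+2^{-j}\mathcal R/\tau^2)$. After that, any entry of $\hat G^j$ costs $O(d)$.

At most $Q/2^j$ coordinates have $j_l\ge j$, and we can afford to evaluate them all. To find $H^j$, we list the entries of $\hat G^j$ that exceed $2^j$ in magnitude. Coordinates with $j_l<j$ have $v_l<2^j$. By (6) and Lemma 3(c),

$$\mathbf E\sum_l\min\{1,4^{-j}(\hat G^j_l)^2\}\le\frac Q{2^j}+4^{-j}\sum_{l:\,j_l<j}\big(G_l^2+2v_l2^j\tau^2\big)\le\frac{C(Q+\mathcal R)}{2^j}.$$

This also bounds the expected number of nonzero entries of $H^j$.

An update at level $j$ uses at most two estimates, at levels $j$ and $j+1$. Since $2^j\le Q$, its expected cost is $\tilde O(d)\,2^{-j}(Q+\mathcal R/\tau^2)$. Multiply by $\lambda_j$, sum over the $O(\log n)$ levels and apply Lemma 3(d), using $\tau^2\le\gamma$. ∎

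We can now prove the theorems.

**Proof of Theorem 2.** Condition on (4). First consider the ideal process, in which all queries are answered exactly. Within a stage it is a Markov jump process with bounded states and bounded rates. By Dynkin's formula, Lemma 1 and the inequality $V\le2\mathcal E/\gamma$,

$$\frac{d}{dt}\mathbf EV\le-\tfrac14\mathbf E\mathcal E+Cn\tau^2\log n\le-\tfrac\gamma8\mathbf EV+Cn\tau^2\log n. \tag{10}$$

We claim that $\mathbf EV\le\Lambda n\tau^2$ at the start of each stage, where $\Lambda$ is a large constant times $\log^3n$. Initially this holds because $V\le2J\le20n\Theta$. By (10), a stage of length $16/\gamma$ ends with

$$\mathbf EV\le e^{-2}\Lambda n\tau^2+8Cn\tau^2\log n/\gamma\le\tfrac12\Lambda n\tau^2 ,$$

which proves the claim for the next stage.

Integrating the first inequality of (10) gives $\mathbf E\int\mathcal E\,dt=\tilde O(n\tau^2)$ in each stage. By Lemma 2, the expected work over all stages is $\tilde O(nd)$. The expected number of queries is $\tilde O(n)$.

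*Reuse of the sketches.* The query vectors of the ideal process are independent of the sketches. For fixed sketches, the implemented process has the same law as the ideal one up to the first query vector for which a sketch is inaccurate. By a union bound over the ideal queries, such a query occurs with probability $\tilde O(n^{-9})$. Enlarging the sketches by a constant factor makes this at most $0.1$. By Markov's inequality, the work before such a query exceeds ten times its expected bound with probability at most $0.1$.

*The output.* Since $TSA=A$, the vector $\tilde a=(I-ST^T)\bar a$ satisfies $A^T\tilde a=0$. Moreover,

$$\tilde a-\bar a^*=(I-ST^T)(\bar a-\bar a^*),\qquad A\tilde w-\bar z^*=TS(\bar z-\bar z^*).$$

We have $\|TS\|\le C\sqrt n$, and $\theta\mapsto(\bar a,\bar z)$ is $Cn$-Lipschitz on the box. By Lemma 3(a), both differences have norm at most $Cn^{3/2}\sqrt V$. After $O(\log n)$ stages, this is at most $\frac1{200}$ with probability at least $0.9$. Finally,

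$$\|(\bar a^*,\bar z^*)-(a^*,z^*)\|_\infty\le\gamma\Theta=\tfrac1{200}.$$

Including the failure of (4), the total failure probability is at most $0.4$. ∎

**Proof of Theorem 1.** Assume $y\ne0$. The starting point satisfies (1), because $\psi_\mu(0,-y_i)=|y_i|+\mu$. Every accepted point satisfies (1), so the output is correct. An attempt costs $\tilde O(nd+d^\omega)$, and $O(\log(1/\delta))$ acceptances suffice. It remains to show that the curves (2) are admissible and that an output as in Theorem 2 is accepted.

*Admissibility.* The map $\alpha'\mapsto\alpha'/(1-\alpha'^2)$ is an increasing bijection from $(-1,1)$ onto $\mathbb R$. Drop the index $i$, and write $m=m_\mu(\alpha,r)$ and $\psi=\psi_\mu(\alpha,r)$. At a point of the curve,

$$m':=m_{\mu/2}(\alpha',r')=\frac{\mu/2}{1-\alpha'^2},\qquad\psi_{\mu/2}(\alpha',r')=\frac\mu2 .$$

Hence

$$\mu az=(\alpha'-\alpha)(r'-r)=(m'-\alpha r')+(m-\alpha'r)-\tfrac\mu2-\psi .$$

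Since $m'\ge|r'|$ and $\psi\ge u|r|$, the first bracket is at least $u|r'|\ge\mu|z|-\psi$. The second bracket equals

$$\frac{1-\alpha'}2(m+r)+\frac{1+\alpha'}2(m-r)\ \ge\ \frac\mu2\Big(\frac{1-\alpha'}{1-\alpha}+\frac{1+\alpha'}{1+\alpha}\Big)\ \ge\ \frac\mu2(|a|-1).$$

The last step holds because both fractions are positive and one of them equals $1\pm a$. So Definition 1 holds with $c_i=1+2\psi_\mu(\alpha_i,r_i)/\mu$. By (1), these numbers sum to at most $5n$.

*Small perturbations.* We claim that every point with local coordinates $|a|,|z|\le0.1$ satisfies

$$\psi_{\mu/2}(\alpha',r')\le1.1\,\psi_\mu(\alpha,r). \tag{11}$$

Here $1-\alpha'=\eta(1-\alpha)$ with $\eta\in[0.9,1.1]$, and $1+\alpha'\ge0.9(1+\alpha)$. Also $1/u\le2/(1-\alpha^2)$. The first branch of the maximum defining $\psi_{\mu/2}$ is therefore

$$(1-\alpha')r'+\frac{\mu/2}{1+\alpha'}\le\eta\Big[(1-\alpha)r+\Big(0.2+\frac1{1.62}\Big)\frac\mu{1+\alpha}\Big]\le1.1\,\psi_\mu(\alpha,r).$$

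The second branch is symmetric.

*Acceptance.* Let $\tilde z=A\tilde w$, $p=(a^*,z^*)$ and $e=(e^a,e^z)=(\tilde a,\tilde z)-p$, so that $\|e\|_\infty\le0.01$. In local coordinates, the proposed point is

$$\tfrac78(\tilde a,\tilde z)=\tfrac78\,p+\tfrac18\,(7e).$$

Both $p$ and $7e$ describe points with $\|\alpha'\|_\infty<1$, so the proposed point does too. It satisfies $X^T\alpha'=0$, because $A^T\tilde a=0$.

The function $\psi_{\mu/2}$ is a convex function minus the bilinear term $\alpha'r'$. Apply (11) to $7e$, and note that $p-7e=(\tilde a,\tilde z)-8e$. At the proposed point,

$$\sum_i\psi_{\mu/2}\le\frac78\cdot\frac{n\mu}2+\frac{1.1}8\cdot2n\mu+\frac7{64}\,\mu\,\langle\tilde a-8e^a,\ \tilde z-8e^z\rangle .$$

We have $\langle\tilde a,\tilde z\rangle=0$ and $\|(\tilde a,\tilde z)\|_1\le10.02n$, so the inner product is at most $0.81n$. The right side is less than $n\mu$, which is condition (1) for $\mu/2$. ∎

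**Proof of Theorem 3.** We use piecewise linear refinement, in the spirit of [22, 23]. Treat each term $\frac\lambda2w_k^2$ as the loss of an extra example, namely the $k$-th unit vector. Then $P(w)=\sum_{i=1}^N\ell_i(x_i^Tw)$ with $N=n+d$, and each $\ell_i$ is $L$-Lipschitz on $[-2R,2R]$.

Redefine $\ell_i$ outside this interval by continuing it with slope $-L$ on the left and $L$ on the right. This does not change $P$ near the sublevel set $\{P\le P(0)\}$. By convexity, it does not change that set either. Let $w^*$ be a minimizer.

Given $w$ in the sublevel set, let $z_i=x_i^Tw$. Let $\tilde\ell_i$ interpolate $\ell_i$ linearly between the knots

$$z_i\qquad\text{and}\qquad z_i\pm2R\,2^{-j},\quad0\le j\le M,$$

with slopes $-L$ and $L$ beyond them. Choose $M=O(\log(nLR/\varepsilon))$ so that $h=2R\,2^{-M}$ satisfies $NLh\le\varepsilon/8$.

The function $\tilde\ell_i$ is convex and at least $\ell_i$. Up to a constant, it is a sum of absolute values centered at the knots, with nonnegative weights that add up to $L$. Minimizing $\tilde P(\cdot)=\sum_i\tilde\ell_i(x_i^T\cdot)$ is therefore an instance of (L). It has rank $d$, has $O(NM)$ rows, and satisfies $\|y\|_1\le3NLR$.

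Let $t=x_i^T(w^*-w)$, so that $|t|\le2R$. If $|t|\ge h$, some knot $z_i+t'$ has $t'$ between $t/2$ and $t$. By convexity,

$$\tilde\ell_i(z_i+t/2)-\ell_i(z_i)\le\frac{t}{2t'}\big(\ell_i(z_i+t')-\ell_i(z_i)\big)\le\tfrac12\big(\ell_i(z_i+t)-\ell_i(z_i)\big).$$

If $|t|<h$, the Lipschitz bound gives the same conclusion with an additional term $Lh$. Summing over $i$,

$$\min\tilde P\le\tfrac12\big(P(w)+P(w^*)\big)+\varepsilon/8 .$$

Minimize $\tilde P$ to accuracy $\varepsilon/8$ by Theorem 1, and keep the result if it lowers $P$. A gap $\Delta$ then becomes at most $\Delta/2+\varepsilon/4$. The gap at $w=0$ is at most $NLR$, so $O(\log(nLR/\varepsilon))$ rounds suffice. ∎

**Proof of Corollary 1.** Append the row $-b^T$ to $X$. Take $y=(c,-M)$ with $M=3\|c\|_1/\delta$, and apply Theorem 1 with accuracy $\delta^2/4$. The duality gap is then at most $\delta\|c\|_1$.

The dual output $\alpha=(\xi,t)$ lies in the unit box and satisfies $X^T\xi=tb$. An optimal solution of the linear program, together with $t=1$, is also dual feasible. Hence

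$$c^T\xi+M(1-t)\le\mathrm{OPT}+\delta\|c\|_1 .$$

Since $t\le1$, the bound on the objective follows. Since $\mathrm{OPT}-c^T\xi\le2\|c\|_1$, we also get $1-t\le\delta$. ∎
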